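# Isotonic Quantile Autoregression Attains the Minimax In-Sample Rate over All Stochastically Monotone Markov Chains on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantile regression on a covariate that is a real-valued, time-homogeneous, stochastically monotone Markov chain, possibly driven by the regression errors. No stationarity, recurrence, mixing, density or moment condition is placed on the chain. We prove that the quantile exceedances obey the multiscale inequality of independent data, up to a universal constant, simultaneously over all covariate intervals and quantile levels. A local form of this inequality shows that isotonic quantile autoregression estimates the transition distribution function at each threshold with in-sample mean squared error at most $Cn^{-2/3}$. No estimator improves this order over the class. We obtain the same rate for a single bounded monotone quantile curve under a margin condition, and uniform error bounds for nonparametric asymmetric ARCH(1) models. A location-scale example shows that the inequality fails without monotonicity of the chain.

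**MSC2020 subject classifications**: Primary 62M05, 62G08; secondary 60J05, 62M10.

**Abbreviated title**: Quantile regression for monotone Markov chains

## 1. Introduction

The theory of regression quantiles (Koenker and Bassett, 1978) has been carried over to time series under progressively weaker restrictions on dependence. For parametric location-scale models, Noh and Lee (2016) needed no mixing condition. Their main device, an extension of a lemma of Huber (1967), controls a martingale empirical process through stationarity, ergodicity and a conditional Lipschitz condition. This raises the question of how much must be assumed about the dynamics when the parametric form is abandoned too.

Monotonicity is a natural replacement for a parametric form. With independent errors and a fixed design, isotonic regression has mean squared error of order $n^{-2/3}$ (Zhang, 2002). Isotonic conditional quantiles and distributions were analyzed for such data by Mösching and Dümbgen (2020) and Henzi, Ziegel and Gneiting (2021). Results for dependent data rely on strong mixing (Fokianos, Leucht and Neumann, 2020) or on Harris recurrence (Bertail, Durot and Fernández, 2024). Delattre and Gaïffas (2011) dispensed with such conditions for kernel estimation at one fixed point.

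The obstacle to a global result is feedback. Past errors move future covariates, and can thereby sort the errors by sign, so that even the uniform law of large numbers over half-lines fails for martingales (Rakhlin, Sridharan and Tewari, 2015). The established remedy is to require that the conditional laws of the covariate be controlled by a fixed measure: see Haghtalab, Roughgarden and Shetty (2021), Block et al. (2022), Block and Polyanskiy (2023), and Blanchard, Shetty and Rakhlin (2026).

We show that in first-order autoregression the shape constraint itself removes this obstacle. Suppose that every conditional quantile of $X_t$ is a nondecreasing function of $X_{t-1}$, the same at each time. This says that $\{X_t\}$ is a stochastically monotone Markov chain in the sense of Daley (1968). With no further assumption, isotonic quantile regression yields an estimator of the transition distribution function $F$ that satisfies
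$$
\sup_{y\in\mathbb R}\ E\,\frac1n\sum_{t=0}^{n-1}\{\hat F(y\mid X_t)-F(y\mid X_t)\}^2\le Cn^{-2/3}.
$$
Here $C$ is universal, and the order is minimax. The chain may be reducible, null recurrent or transient, and its transition laws may be mutually singular.

The proof assigns to each interval a size, computed from the discounted Green function of the chain. Monotonicity implies that a trajectory visits only a few well-separated places in any interval (Lemma A.1), and that the sizes of disjoint intervals obey a packing bound (Lemma A.2). These two facts are the new ingredients. We combine them with the cover trees of Beygelzimer, Kakade and Langford (2006), with covers by predictable sequences as in Rakhlin, Sridharan and Tewari (2015), and with standard chaining and isotonic optimality arguments.

The results differ from those above in three respects. First, the only condition on the covariate is qualitative, and in autoregression it is the model being fitted. Second, the upper bounds hold for every $n$, with constants that do not depend on the chain. Third, no logarithmic factor is lost in the multiscale inequality or in the displayed risk bound. On the other hand, the state must be a scalar, and the error is measured at the observed covariates. We do not treat out-of-sample forecasts, or the higher-order ARMA-AGARCH models of Noh and Lee (2016).

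Section 2 gives the general results, and Section 3 applies them to autoregression and location-scale models. The Appendix contains the proofs.

## 2. Quantile regression on a monotone Markov covariate

### 2.1 An example: a location-scale model that sorts its errors

Consider the first-order location-scale model
$$
X_t=f(X_{t-1})+h(X_{t-1})u_t, \tag{1}
$$
where the $u_t$ are i.i.d. and independent of $X_0$. Let $u_t=\pm1$ with equal probabilities, $X_0=1/2$ and $f(x)=x$, and let $h(x)$ be twice the distance from $x$ to the middle-thirds Cantor set. By induction, $X_t=1/2+\sum_{s\le t}3^{-s}u_s$. Hence, for $t\le n$, we have $X_{t-1}<X_n$ exactly when $u_t=1$, and
$$
\sup_x\ \sum_{t=1}^n u_t\mathbf 1(X_{t-1}<x)=\#\{t\le n:u_t=1\}.
$$
The supremum has order $n$, although the sum has order at most $\sqrt n$ for each fixed $x$. The response $Y_t=-u_t$ is independent of the past, yet an isotonic fit of $Y_t$ on $X_{t-1}$ reproduces it perfectly.

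This is the familiar binary search construction (Littlestone, 1988), written as a location-scale model. It shows that the Markov property and Lipschitz coefficients are not enough. What the example lacks is monotonicity of the maps $x\mapsto f(x)+h(x)u$.

### 2.2 The model and the estimator

Let $\{X_t:t\ge0\}$ take values in a Borel set $\mathcal X\subset\mathbb R$ and be adapted to a filtration $\{\mathcal F_t\}$. The law of $X_0$ is arbitrary. We use the following conditions.

**(M1)** There is a transition kernel $\Pi$ such that $P(X_t\in\cdot\mid\mathcal F_{t-1})=\Pi(X_{t-1},\cdot)$ for all $t\ge1$, and $x\mapsto\Pi(x,(y,\infty))$ is nondecreasing for every $y$.

**(M2)** For each $t\ge1$, $U_t$ is $\mathcal F_t$-measurable, uniform on $(0,1)$, and independent of $\mathcal F_{t-1}$.

The variables $U_t$ play the role of probability integral transforms of the responses. Their dependence with $X_t,X_{t+1},\dots$ is unrestricted.

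Condition (M1) holds whenever $X_t=G(X_{t-1},u_t)$, where $G$ is nondecreasing in its first argument and the $u_t$ are identically distributed, each independent of $\mathcal F_{t-1}$. Examples are:

- model (1), if $f+uh$ is nondecreasing for every $u$ in the support of $u_t$; this includes all random walks and all AR(1) processes with a nonnegative coefficient;
- the first-order quantile autoregression of Koenker and Xiao (2006) with nonnegative slopes;
- the AGARCH(1,1) squared scale $X_t=1+\{\beta+\gamma_1(u_t^+)^2+\gamma_2(u_t^-)^2\}X_{t-1}$, stationary or not.

It is convenient to allow a predictable subsample. Let $w_t\in\{0,1\}$ be $\mathcal F_t$-measurable, with $w_t\equiv1$ as the main case. Put
$$
\mathcal T=\{1\le t\le n:w_{t-1}=1\},\qquad \mathcal T(I)=\{t\in\mathcal T:X_{t-1}\in I\},\qquad N(I)=\#\mathcal T(I).
$$
We call the values $X_{t-1}$, $t\in\mathcal T$, the design points. All intervals are understood to be intersected with $\mathcal X$. The letters $C,C_0,C_1,\dots$ and $c$ denote positive universal constants, and $C$ may change between occurrences.

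Given $\mathcal F_t$-measurable responses $Y_t$ and a level $\tau\in(0,1)$, the isotonic quantile regression estimator is any measurable choice of
$$
\hat q_\tau\in\operatorname*{argmin}_{g\ \text{nondecreasing}}\ \sum_{t\in\mathcal T}\rho_\tau\{Y_t-g(X_{t-1})\},\qquad \rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}. \tag{2}
$$
Only its values at the design points are used.

### 2.3 Finite-sample properties

Our basic result concerns the centered exceedance counts
$$
S(I,\tau)=\sum_{t\in\mathcal T(I)}\{\mathbf 1(U_t\le\tau)-\tau\}.
$$

**Theorem 1.** *Assume (M1) and (M2). For all $n\ge1$ and $z\ge1$, with probability at least $1-e^{-z}$,*
$$
\sup_{0<\tau<1}|S(I,\tau)|<C_0\left\{N(I)\left(z+\log\frac n{N(I)}\right)\right\}^{1/2} \tag{3}
$$
*for every interval $I$ with $N(I)\ge1$. In particular, $\sup_{I,\tau}|S(I,\tau)|\le C_0\sqrt{nz}$ on this event.*

The term $\log\{n/N(I)\}$ is the usual multiscale correction (Dümbgen and Spokoiny, 2001). It is already needed for the fixed design $X_t=t$, which satisfies (M1). The last assertion is a Dvoretzky–Kiefer–Wolfowitz inequality for the whole class of monotone chains. We have not tried to make $C_0$ small.

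**Remark 1.** Time homogeneity and the scalar state are also needed. The path in Section 2.1 is generated by the increasing but time-dependent maps $x\mapsto x+3^{-t}u_t$. It is also the first coordinate of the homogeneous chain $(X_t,t,-t)$, which is monotone for the coordinatewise order on its state space.

We next consider a single level $\tau$. Write $F_t(y)=P(Y_t\le y\mid\mathcal F_{t-1})$. The following margin condition leaves the other quantiles free to depend on the entire past.

**(Q1)** There are a nondecreasing $q:\mathcal X\to[0,1]$ and a constant $\kappa>0$ such that, for all $t$ and $y\in(0,1)$, almost surely,
$$
\begin{aligned}
F_t(y)-\tau&\ge\kappa\{y-q(X_{t-1})\}&&\text{if } y>q(X_{t-1}),\\
\tau-F_t(y)&\ge\kappa\{q(X_{t-1})-y\}&&\text{if } y<q(X_{t-1}).
\end{aligned}
$$

**Theorem 2.** *Assume (M1) and (Q1), and let $\bar q$ be $\hat q_\tau$ truncated to $[0,1]$. Then*
$$
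E\,\frac1n\sum_{t\in\mathcal T}\{\bar q(X_{t-1})-q(X_{t-1})\}^2\le C(\kappa^2n)^{-2/3}.
$$

Without boundedness or a margin condition, the error can be bounded by shifting the level and the covariate.

**(Q2)** $Y_t=q(U_t,X_{t-1})$, where $q(\cdot,x)$ is nondecreasing for every $x$.

Let $\Lambda$ be the set of $\tau\in(0,1)$ for which $q(\tau,\cdot)$ is nondecreasing, and put
$$
\Delta(N)=C_0\{(z+\log(n/N))/N\}^{1/2}.
$$

**Theorem 3.** *Assume (M1), (M2) and (Q2), and let $z\ge1$. With probability at least $1-e^{-z}$, for all $\tau\in(0,1)$, all design points $x$ and all $a\le x\le b$ in $\mathcal X$,*
$$
q\big(\tau-\Delta(N([a,x])),\,a\big)\ \le\ \hat q_\tau(x)\ \le\ q\big(\tau+\Delta(N([x,b])),\,b\big). \tag{4}
$$
*Each inequality is asserted whenever its shifted level belongs to $\Lambda$.*

Once Theorem 1 is available, this follows from a deterministic argument of the kind used for fixed designs by Mösching and Dümbgen (2020).

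## 3. Quantile autoregression in monotone and location-scale models

Let $Y_t=X_t$ and $w_t\equiv1$. Write $F(y\mid x)=\Pi(x,(-\infty,y])$ and $q(\tau,x)=\inf\{y:F(y\mid x)\ge\tau\}$. The fitted curves (2) do not cross, by Lemma A.6. At each design point they therefore define a distribution function
$$
\hat F(y\mid x)=\sup\{\tau\in(0,1):\hat q_\tau(x)\le y\},\qquad \sup\emptyset=0.
$$
Let $x_1\le\dots\le x_n$ be the ordered values of $X_0,\dots,X_{n-1}$, and put
$$
V_n=\sum_{i<n}\sup_y|F(y\mid x_{i+1})-F(y\mid x_i)|.
$$

**Theorem 4.** *Assume only (M1).*

*(i) For every $n\ge1$ and $y\in\mathbb R$,*
$$
E\,\frac1n\sum_{t=0}^{n-1}\{\hat F(y\mid X_t)-F(y\mid X_t)\}^2\le Cn^{-2/3}. \tag{5}
$$
*If $\mathcal X\subset[0,1]$, then also*
$$
E\,\frac1n\sum_{t=0}^{n-1}\left\{\int_0^1|\hat q_\tau(X_t)-q(\tau,X_t)|\,d\tau\right\}^2\le Cn^{-2/3}.
$$

*(ii) For all sufficiently large $n$ and every estimator based on $X_0,\dots,X_n$, there is a chain on $[0,1]$ satisfying (M1) for which the risk in (5), at $y=1/2$, is at least $cn^{-2/3}$.*

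*(iii) For every $z\ge1$, with probability at least $1-e^{-z}$,*
$$
\frac1n\sum_{t=0}^{n-1}\sup_y\{\hat F(y\mid X_t)-F(y\mid X_t)\}^2\le C\left\{\frac{(1+V_n)(z+\log n)}n\right\}^{2/3}.
$$

Part (iii) is the more informative statement for a chain that moves away from every fixed threshold. Consider (1) with $h\equiv1$, a nondecreasing $f$, and an innovation density bounded by $M$. Then
$$
V_n\le M\Big\{\max_{t<n}f(X_t)-\min_{t<n}f(X_t)\Big\}.
$$
For a random walk with such a density, mean zero and finite variance, $V_n=O_p(\sqrt n)$, so the bound is $O_p(n^{-1/3}\log^{2/3}n)$. The estimator uses no bandwidth and no knowledge of the persistence.

Signed ARCH processes are not themselves monotone, but their scale is. Consider the nonparametric asymmetric ARCH(1) model
$$
Y_t=h(Y_{t-1})u_t \tag{6}
$$
under the following assumption.

**(A1)** The function $h$ is positive, strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. The $u_t$ are i.i.d., independent of $Y_0$, with an arbitrary quantile function $\xi$.

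**Corollary 1.** *Assume (6) and (A1). Let $\hat q_\tau$ be the isotonic quantile regression of $Y_t$ on $Y_{t-1}$ over the times $t\le n$ with $Y_{t-1}\ge0$. For $z\ge1$, with probability at least $1-e^{-z}$, for all $\tau$, all design points $y$ and all $0\le a\le y\le b$,*
$$
\xi(\tau-\Delta(N_1))\,h(a)\le\hat q_\tau(y)\le\xi(\tau+\Delta(N_2))\,h(b).
$$
*Here $N_1$ and $N_2$ count the design points in $[a,y]$ and $[y,b]$. Each inequality is asserted whenever its shifted level lies in $(0,1)$ and $\xi$ is nonnegative there.*

The negative half-line is treated in the same way with covariate $-Y_{t-1}$, and lower quantiles with response $-Y_t$. The two branches of $h$ need not be related, and the process may be explosive. The sign of $\xi$ determines the direction of monotonicity. It changes at the level where the scale parameters of Noh and Lee (2016) lose identifiability.

## Appendix: proofs

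Fix $n$. Write $P_x$ for the law of the chain started at $x$.

### A.1 The size of an interval

Let $\lambda=1-1/(2n)$, so that $\lambda^t\ge1/2$ for $t\le n$, and put
$$
R(x,A)=\sum_{t\ge0}\lambda^t\Pi^t(x,A).
$$
Each $R(x,\cdot)$ has total mass $2n$. Stopping at the first entrance into a Borel set $D$ gives
$$
R(x,A)\ge\tfrac12\,P_x(X_t\in D\text{ for some }t\le n)\inf_{y\in D}R(y,A). \tag{A.1}
$$
By (M1), $\Pi$ preserves bounded nonincreasing functions. Hence $R(x,(-\infty,y])$ and $R(x,(-\infty,y))$ are nonincreasing in $x$.

For $a\le b$ in $\mathcal X$, define
$$
H(a,b)=R(a,(-\infty,b]),\qquad L(a,b)=R(b,(-\infty,a)),
$$
$$
d(a,b)=d(b,a)=H(a,b)-L(a,b).
$$
When $[a,b]$ is enlarged, $H$ does not decrease and $L$ does not increase. Since $d(a,b)=R(a,(-\infty,b])+R(b,[a,\infty))-2n$, the function $d$ is unchanged by reversing the order of $\mathcal X$. It is Borel measurable.

For a nonempty interval $B$, let $H_B$ be the supremum of $H$, and $L_B$ the infimum of $L$, over $a\le b$ in $B$. The *size* of $B$ is
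$$
\Phi(B)=H_B-L_B=\sup_{a,b\in B}d(a,b).
$$
If $a\le x\le b$, monotonicity gives $R(x,[a,b])\le d(a,b)$. Therefore
$$
1\le R(x,B)\le\Phi(B)\le2n,\qquad x\in B. \tag{A.2}
$$
Monotonicity also gives a lower bound:
$$
R(x,[a,b'])\ge H(a',b')-L(a,b)\qquad\text{if } a\le b\le x\le a'\le b'. \tag{A.3}
$$

**Lemma A.1.** *Let $\Phi(B)\le r$. From any initial state, the probability that $\{X_0,\dots,X_n\}\cap B$ contains nine distinct points with $d>0.95r$ for every pair is at most $2/9$.*

*Proof.* By stopping at the first entrance into $B$, we may start from a point $x\in B$. Call $[a,b]$, with endpoints in $B$, *wide* if $d(a,b)>0.95r$. A wide interval satisfies
$$
H(a,b)>L_B+0.95r\ge H_B-0.05r,\qquad L(a,b)<H_B-0.95r\le L_B+0.05r. \tag{A.4}
$$

Let $A$ be the set of $y\in B$ for which there is a wide $[a,b]$ with $x\le a\le b<y$. This is an upper subset of $B$. If $y\le y'$ are in $A$ and $[a,b]$ is such an interval for $y$, then
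$$
R(x,[y,y'])\le H(x,y')-H(x,b)\le H_B-H(a,b)<0.05r.
$$
Exhausting $A$ by such intervals gives $R(x,A)\le0.05r$.

Let $D$ be the set of $y\in B$ for which there are wide intervals $[a,b]$ and $[a',b']$ with $a\in A$ and $b\le y\le a'$. This set is an interval. For $y\in D$ we have $[a,b']\subset A$, so (A.3) and (A.4) give $R(y,A)\ge0.9r$. By (A.1), the chain enters $D$ by time $n$ with probability at most $2(0.05)/0.9=1/9$.

Suppose that it visits points $x\le y_1<\dots<y_5$ of $B$ with $d>0.95r$ for every pair. Then $y_3\in A$, because $[y_1,y_2]$ is wide. Hence $y_4\in D$, because $[y_3,y_4]$ and $[y_4,y_5]$ are wide. This event thus has probability at most $1/9$. By reversal, the same bound holds for five such points at or below $x$. Among nine points, one of the two cases must occur. ∎

Write $p(B)=P(X_t\in B\text{ for some }t<n)$.

**Lemma A.2.** *For any finite collection of disjoint nonempty intervals $B_j$,*
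$$
\sum_jp(B_j)^2\,\Phi(B_j)\le32n.
$$

*Proof.* Fix $s\in(0,1]$, and relabel the intervals with $p(B_j)\ge s$ as $B_1<\dots<B_m$. For $1<j<m$, let $A_j$ be the smallest interval containing $B_{j-1}$ and $B_{j+1}$. By (A.3),
$$
R(x,A_j)\ge H_{B_{j+1}}-L_{B_{j-1}}\qquad\text{for every }x\in B_j.
$$
Then (A.1) gives $H_{B_{j+1}}-L_{B_{j-1}}\le(2/s)\,ER(X_0,A_j)$. Each point belongs to at most three of the $A_j$, so
$$
\sum_{1<j<m}(H_{B_{j+1}}-L_{B_{j-1}})\le12n/s.
$$
Since $0\le L_B\le H_B\le2n$, the left side is at least $\sum_{j\le m}\Phi(B_j)-4n$; this is also true when $m\le2$. Thus
$$
\sum_j\Phi(B_j)\mathbf 1\{p(B_j)\ge s\}\le16n/s.
$$
Multiply by $2s$ and integrate over $(0,1)$. ∎

### A.2 A tree of intervals

For $x\in\mathcal X$ and $r>0$, the set
$$
\mathsf B(x,r)=\{x\}\cup\{y\in\mathcal X:d(x,y)\le r\}
$$
is an interval. Unless it equals $\{x\}$, its two halves, obtained by intersecting with $(-\infty,x]$ and $[x,\infty)$, each have size at most $r$. By (A.2), it equals $\{x\}$ when $r<1$.

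Fix a nonrandom nonempty interval $B$, and put $r=\Phi(B)$ and $r_i=(0.95)^ir$. We construct random cells $B_v$ indexed by words $v=(k_1,\dots,k_i)$ of positive integers. Such a word has *level* $i$ and *weight* $|v|=k_1+\dots+k_i$.

The root is $B_\emptyset=B$, and $\sigma_\emptyset$ is the first time $t<n$ with $X_t\in B$. For $v$ of level $i$, define successively for $k=1,2,\dots$
$$
G_{vk}=B_v\setminus\bigcup_{j<k}B_{vj},\qquad \sigma_{vk}=\min\{t<n:X_t\in G_{vk}\},
$$
$$
B_{vk}=G_{vk}\cap\mathsf B(X_{\sigma_{vk}},r_{i+1}).
$$
If the minimum does not exist, put $\sigma_{vk}=\infty$ and $B_{vk}=\emptyset$. We say that $v$ is *born* if $\sigma_v<\infty$, and then call $x_v=X_{\sigma_v}$ its *anchor*. The construction has four properties.

**(T1)** The cells $B_{vk}$, $k\ge1$, are disjoint and cover the points $X_t\in B_v$, $t<n$. Their anchors are distinct and have $d>r_{i+1}$ for every pair.

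**(T2)** Every cell is an interval. Indeed, $B_{vk}$ is obtained from $\mathsf B(x_{vk},r_{i+1})$ by intersecting with $B_v$ and removing the intervals $\mathsf B(x_{vj},r_{i+1})$, $j<k$. Each of these contains a point, its anchor, outside $\mathsf B(x_{vk},r_{i+1})$. Its removal therefore leaves an interval.

**(T3)** If $v$ is born, $\sigma_v$ is the first visit to $B_v$. It is a stopping time, and $B_v$ is determined by the path up to that time. Thus $\mathbf 1(X_t\in B_v)$ is $\mathcal F_t$-measurable. Children are born in the order $\sigma_v=\sigma_{v1}<\sigma_{v2}<\cdots$.

**(T4)** A born cell of level $i$ is either a singleton with $i\ge1$, or is covered by two intervals of size at most $r_i$ that are known at time $\sigma_v$. All born cells are singletons once $r_i<1$.

**Lemma A.3.** *Let $z\ge1$. With probability at least $1-3e^{-z}$, for every $i\ge0$ and every born $v$ of level $i$,*
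$$
|v|\le C_1(i+z), \tag{A.5}
$$
*and, unless $i\ge1$ and $B_v$ is a singleton,*
$$
N(B_v)\le C_1r_i(i+z). \tag{A.6}
$$

*Proof.* A singleton has only one born child. For any other cell $B_v$ of level $i$, condition on $\mathcal F_{\sigma_{vk}}$, on the event that $vk$ is born. If the child numbered $k+16$ is born, the chain visits seventeen anchors from time $\sigma_{vk}$ onward. Nine of them lie in one of the two intervals in (T4). By (T1), Lemma A.1 and the strong Markov property, this has conditional probability at most $4/9<1/2$. Consequently, when $v$ is born,
$$
P(vk\text{ is born}\mid\mathcal F_{\sigma_v})\le2^{-\lfloor(k-1)/16\rfloor}.
$$
Put $A_0=\sum_{k\ge1}e^{k/32}2^{-\lfloor(k-1)/16\rfloor}$, which is finite. Iterating over levels,
$$
E\sum_{v\text{ born, of level }i}e^{|v|/32}\le A_0^i. \tag{A.7}
$$
By Markov's inequality, some born word of level $i\ge1$ has weight above $32\{i\log(2A_0)+z\}$ with probability at most $2^{-i}e^{-z}$. Summing over $i$ proves (A.5) outside an event of probability $e^{-z}$.

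For (A.6), use the two intervals in (T4). By (A.2), $r_i\ge1$, and from any state the expected number of visits to their union within $n$ steps is at most $4r_i$. The probability of at least $m=\lceil8r_i\rceil\le9r_i$ visits is therefore at most $1/2$. Restarting after every $m$ visits gives, for integers $j\ge1$,
$$
P\{N(B_v)\ge9r_ij\mid\mathcal F_{\sigma_v}\}\le2^{-j}.
$$
By (A.7), the expected number of born words of level $i$ is at most $A_0^i$. Take $j=\lceil\log_2\{(2A_0)^ie^z\}\rceil$ and sum over $i\ge0$. The exceptional probability is at most $2e^{-z}$. ∎

Call $g=(g_t)_{0\le t<n}$ a *selection rule* if each $g_t$ is $\{0,1\}$-valued and $\mathcal F_t$-measurable.

**Lemma A.4.** *For each $M\ge1$ there is a fixed family $\mathcal G_M$ of at most $4^M$ selection rules with the following property. On every path, and for every nonempty born word $v$ with $|v|\le M$, each of the sequences*
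$$
\mathbf 1(X_t\in B,\ X_t\text{ is below }B_v),\qquad \mathbf 1(X_t\in B,\ X_t\text{ is below or in }B_v),\qquad 0\le t<n,
$$
*coincides with a member of $\mathcal G_M$.*

*Proof.* Fix $v=(k_1,\dots,k_i)$, born or not, and let $v^j$ be its prefix of level $j$. By (T1), each $X_t\in B\setminus B_v$ lies in exactly one cell indexed by a word $v^{j-1}k$ with $1\le j\le i$ and $k\ne k_j$.

Assign a nonrandom label in $\{0,1\}$ to $v$ and to each of these words with $k<k_j$. There are $|v|-i+1\le|v|$ labels. Define $g_t$ as follows:

- if $X_t\notin B$, put $g_t=0$;
- if $X_t$ lies in a labelled cell, let $g_t$ be its label;
- if $X_t\in B_{v^{j-1}k}$ with $k>k_j$, put $g_t=\mathbf 1(X_t<x_{v^j})$.

In the last case $v^j$ was born before time $t$. Hence $g$ is a selection rule, by (T3).

Suppose that $v$ is born. By (T2), the last case correctly decides whether $X_t$ is below $B_v$. Also by (T2), every labelled cell other than $B_v$ lies entirely on one side of $B_v$. Suitable labels thus produce both required sequences. There are fewer than $2^M$ nonempty words of weight at most $M$, each with at most $2^M$ labellings. ∎

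### A.3 The multiscale inequality

For a selection rule $g$, put
$$
N(g)=\sum_{t\in\mathcal T}g_{t-1},\qquad S(g)=\sum_{t\in\mathcal T}g_{t-1}\varepsilon_t,
$$
and write $S(I)=\sum_{t\in\mathcal T(I)}\varepsilon_t$ for an interval $I$. We allow two kinds of errors:

(a) $\varepsilon_t$ is a real martingale difference with $|\varepsilon_t|\le1$, and $\|\cdot\|$ is the absolute value;

(b) $\varepsilon_t(\tau)=\mathbf 1(U_t\le\tau)-\tau$ under (M2), and $\|\cdot\|$ is the supremum over $\tau$.

In both cases, for all $m,x>0$,
$$
P\{N(g)\le m,\ \|S(g)\|>\sqrt{2mx}\}\le3e^{-x}. \tag{A.8}
$$
In case (a), this follows from $E\exp\{\theta S(g)-\theta^2N(g)/2\}\le1$ with $\theta=\pm\sqrt{2x/m}$.

In case (b), continue the rule by selecting all times after $n$. The selected $U_t$ are then i.i.d. uniform, since each selection is made before $U_t$ is seen. Let $Z_k$ be the norm of the sum of the first $k$ selected errors; this is a submartingale. The inequality of Massart (1990) states that $P(Z_k>s\sqrt k)\le2e^{-2s^2}$ for $s>0$. It gives $E\exp(Z_k^2/k)\le3$. Doob's inequality with $k=\lfloor m\rfloor$ now proves (A.8), the case $m<1$ being trivial.

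**Lemma A.5.** *Let $B$ be a nonrandom nonempty interval, $r=\Phi(B)$ and $z\ge1$. In cases (a) and (b), outside an event of probability at most $p(B)e^{-z}$,*
$$
\|S(I)\|\le C\left\{N(I)\left(z+\log^+\frac r{N(I)}\right)\right\}^{1/2}
$$
*for all intervals $I\subset B$ with $N(I)\ge1$.*

*Proof.* We first prove the claim without the factor $p(B)$. For $i\ge1$, let $\mathcal H_i$ consist of the selection rules
$$
g(1-g')\quad\text{and}\quad g(1-g')\{1-g''(1-g''')\},\qquad g,g',g'',g'''\in\mathcal G_{C_1(i+1+z)}.
$$
Then $\log\#\mathcal H_i\le C(i+z)$. Apply (A.8) to every member of every $\mathcal H_i$, with $m=r2^j$, $j\in\mathbb Z$, and with $x$ a sufficiently large multiple of $i+|j|+z$. A union bound shows that, with probability at least $1-e^{-z}$,
$$
\|S(g)\|\le C\{m(i+z+|\log(r/m)|)\}^{1/2} \tag{A.9}
$$
whenever $g\in\mathcal H_i$, $m>0$ and $N(g)\le m$. Work on this event and on the event of Lemma A.3.

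Fix $I\subset B$ with $N=N(I)\ge1$. We may assume that $I=[x,x']$, where $x$ and $x'$ are design points. Let $I_i$ be the smallest interval containing the cells of level $i$ to which $x$ and $x'$ belong. These intervals decrease, and equal $I$ for large $i$. By (A.5) and Lemma A.4, the indicators of $X_t\in I_i$ and of $X_t\in I_i\setminus I_{i+1}$ coincide with members of $\mathcal H_i$. A singleton cell contributes nothing to $I_i\setminus I$, so (A.6) gives
$$
N(I_i\setminus I)\le2C_1r_i(i+z).
$$

Put $\ell=z+\log^+(r/N)$ and $i_0=\lceil C_2\ell\rceil$. If $C_2$ is large enough, then for all $i\ge i_0$ we have $z\le i$ and
$$
2C_1r_i(i+z)\le m_i:=re^{-i/40}\le Ne^{-i/80}.
$$
In particular, $N(I_{i_0})\le2N$. Also $N\le C_1rz$ by (A.6) at the root, so $|\log\{r/(2N)\}|\le C\ell$. Use (A.9) with $m=2N$ for $I_{i_0}$, and with $m=m_i$ for $I_i\setminus I_{i+1}$. This gives
$$
\begin{aligned}
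\|S(I)\|&\le\|S(I_{i_0})\|+\sum_{i\ge i_0}\|S(I_i\setminus I_{i+1})\|\\
&\le C\sqrt{N\ell}+C\sum_{i\ge i_0}(iNe^{-i/80})^{1/2}\le C\sqrt{N\ell}.
\end{aligned}
$$
The exceptional probability is at most $4e^{-z}$. Replacing $z$ by $z+2$ reduces it to at most $e^{-z}$, at the cost of enlarging $C$.

Finally, let $\sigma$ be the first entrance time into $B$. There is nothing to bound on $\{\sigma\ge n\}$. Conditionally on $\{\sigma<n\}$, the shifted chain $X_{\sigma+t}$ and errors $\varepsilon_{\sigma+t}$ satisfy the same assumptions for the filtration $\mathcal F_{\sigma+t}$. Apply the result just proved to them, with subsample indicators $w_{\sigma+t}\mathbf 1(\sigma+t<n)$. This supplies the factor $p(B)$. ∎

**Proof of Theorem 1.** Apply Lemma A.5 in case (b) with $B=\mathcal X$, and use $\Phi(\mathcal X)\le2n$. The last assertion holds because $N\{z+\log(n/N)\}$ is nondecreasing on $[1,n]$. ∎

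### A.4 The isotonic estimator

For $\tau\in(0,1)$ and $y\in\mathbb R$, let $D^+_{\tau,y}$ be the closed upper half-line starting at the smallest design point where $\hat q_\tau>y$. If there is no such point, let it be empty. Let $D^-_{\tau,y}$ be its complement in $\mathcal X$. Below, half-lines may be empty or equal to $\mathcal X$.

**Lemma A.6.** *If $\tau<\tau'$, then $\hat q_\tau\le\hat q_{\tau'}$ at all design points. Moreover,*
$$
\sum_{t\in\mathcal T(D^+_{\tau,y}\cap J)}\{\mathbf 1(Y_t\le y)-\tau\}\le0\quad\text{for every lower half-line }J, \tag{A.10}
$$
$$
\sum_{t\in\mathcal T(D^-_{\tau,y}\cap J)}\{\mathbf 1(Y_t\le y)-\tau\}\ge0\quad\text{for every upper half-line }J. \tag{A.11}
$$

*Proof.* Replace $\hat q_\tau$ and $\hat q_{\tau'}$ by their minimum and maximum, respectively. The sum of the two objective functions changes by
$$
-(\tau'-\tau)\sum_{t\in\mathcal T}\{\hat q_\tau(X_{t-1})-\hat q_{\tau'}(X_{t-1})\}^+.
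$$
By optimality, this must vanish.

Lowering the fitted values on $D^+_{\tau,y}\cap J$ by a small common amount preserves their order. The corresponding directional derivative is
$$
\sum_{t\in\mathcal T(D^+_{\tau,y}\cap J)}\big[\tau-\mathbf 1\{Y_t<\hat q_\tau(X_{t-1})\}\big],
$$
and it is nonnegative. Since $\hat q_\tau>y$ at these design points, (A.10) follows. Raising the fitted values on $D^-_{\tau,y}\cap J$ gives the nonnegative derivative $\sum[\mathbf 1\{Y_t\le\hat q_\tau(X_{t-1})\}-\tau]$, and $\hat q_\tau\le y$ there. This proves (A.11). ∎

The next lemma combines Lemmas A.2 and A.5. It is the step that avoids a logarithmic loss.

**Lemma A.7.** *Let $\phi:\mathcal X\to[0,1]$ be monotone and nonrandom, and let $\hat\phi_t\in[0,1]$, $t\in\mathcal T$, be random variables. Let $\kappa>0$ and $K=\lceil(\kappa^2n)^{1/3}\rceil$. Suppose that for each $s\in\{1/K,\dots,(K-1)/K\}$ there are errors of kind (a), with sums $S^s$, and a random interval $O_s\subset\{\phi>s+1/K\}$ such that:*

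*(1) $X_{t-1}\in O_s$ whenever $t\in\mathcal T$ and $\hat\phi_t<s<\phi(X_{t-1})-1/K$;*

*(2) the sum $W_s=\sum_{t\in\mathcal T(O_s)}\{\phi(X_{t-1})-s\}$ satisfies $\kappa W_s\le|S^s(O_s)|$.*

*Then*
$$
E\sum_{t\in\mathcal T}\big[\{\phi(X_{t-1})-\hat\phi_t\}^+\big]^2\le Cn(\kappa^2n)^{-2/3}.
$$

*Proof.* The claim is trivial if $\kappa^2n<1$, so assume otherwise. Put $e_t=\{\phi(X_{t-1})-\hat\phi_t\}^+$. If $e_t\ge4/K$, the interval $(\hat\phi_t,\hat\phi_t+e_t/2)$ contains at least $Ke_t/4$ grid points $s$. For each of them, $\phi(X_{t-1})-s>e_t/2$ and $X_{t-1}\in O_s$. Hence
$$
\sum_{t\in\mathcal T}e_t^2\le\frac{16n}{K^2}+\frac8K\sum_sW_s. \tag{A.12}
$$

For $k\ge0$, put $\gamma_k=2^k/K$ and
$$
B_{k,s}=\{x:\gamma_k<\phi(x)-s\le2\gamma_k\},\qquad \Psi_{k,s}=\sup_{I\subset B_{k,s}}\{2|S^s(I)|-\kappa\gamma_kN(I)\}.
$$
The supremum is over intervals, including the empty one. Splitting $O_s$ among the $B_{k,s}$ gives
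$$
\kappa W_s\le2|S^s(O_s)|-\kappa W_s\le\sum_{k\ge0}\Psi_{k,s}. \tag{A.13}
$$

Fix a nonempty $B_{k,s}$, and abbreviate $p=p(B_{k,s})$, $r=\Phi(B_{k,s})$ and $\beta=\kappa\gamma_k$. For $z\ge1$, the function $N\mapsto N\{z+\log^+(r/N)\}$ is nondecreasing. It is therefore at most
$$
\max(N,\beta^{-2})\{z+\log^+(\beta^2r)\}.
$$
By Lemma A.5 and maximization over $N$,
$$
\Psi_{k,s}\le C\beta^{-1}\{z+\log^+(\beta^2r)\}
$$
outside an event of probability at most $pe^{-z}$. Also $\Psi_{k,s}=0$ if $B_{k,s}$ is not visited. Integrating the tail and using $2p\log(1/p)\le1$, we obtain
$$
E\Psi_{k,s}\le Cp\beta^{-1}\{1+\log^+(\beta^2r)\}\le C\beta^{-1}\{2+\log(1+\beta^2p^2r)\}. \tag{A.14}
$$

For fixed $k$, the intervals $B_{k,s}$ fall into $2^k$ collections of disjoint intervals, according to $Ks$ modulo $2^k$. With the convention $\Phi(\emptyset)=0$, Lemma A.2 gives
$$
\frac1K\sum_s\beta^2p(B_{k,s})^2\Phi(B_{k,s})\le32\kappa^2n\gamma_k^3\le32\cdot8^k.
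$$
By (A.14) and Jensen's inequality,
$$
\frac1K\sum_sE\Psi_{k,s}\le\frac{C(1+k)K}{\kappa2^k}.
$$
Sum over $k$, and use (A.12) and (A.13). This gives $E\sum e_t^2\le16n/K^2+CK/\kappa^2$, which proves the lemma. ∎

In the applications, the errors are always $\varepsilon_t=\mathbf 1(Y_t\le y)-F_t(y)$ for the indicated value of $y$.

**Proof of Theorem 2.** First take $\phi=q$, $\hat\phi_t=\bar q(X_{t-1})$, $y=s$ and
$$
O_s=D^-_{\tau,y}\cap\{\phi>s+1/K\}.
$$
Condition (1) of Lemma A.7 is immediate. By (Q1) and (A.11),
$$
\kappa W_s\le\sum_{t\in\mathcal T(O_s)}\{\tau-F_t(y)\}\le S^s(O_s).
$$

Next take $\phi=1-q$, $\hat\phi_t=1-\bar q(X_{t-1})$, $y=1-s$ and $O_s=D^+_{\tau,y}\cap\{\phi>s+1/K\}$. Condition (1) again holds. By (Q1) and (A.10),
$$
\kappa W_s\le\sum_{t\in\mathcal T(O_s)}\{F_t(y)-\tau\}\le-S^s(O_s).
$$
The two applications of Lemma A.7 bound the two signs of the error. ∎

**Proof of Theorem 3.** Work on the event (3), and note that $\Delta$ is decreasing.

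Let $\delta=\Delta(N([x,b]))$, with $\tau+\delta\in\Lambda$, and suppose that $\hat q_\tau(x)>y:=q(\tau+\delta,b)$. The interval $I=D^+_{\tau,y}\cap(-\infty,b]$ contains $[x,b]$. For $t\in\mathcal T(I)$, the inequality $U_t\le\tau+\delta$ implies $Y_t\le y$. Thus (A.10) gives $S(I,\tau+\delta)\le-\delta N(I)$, which contradicts (3).

Now let $\delta=\Delta(N([a,x]))$, with $\tau-\delta\in\Lambda$, and suppose that $y:=\hat q_\tau(x)<q(\tau-\delta,a)$. The interval $I=D^-_{\tau,y}\cap[a,\infty)$ contains $[a,x]$. For $t\in\mathcal T(I)$, the inequality $Y_t\le y$ implies $U_t<\tau-\delta$. Thus (A.11) gives $S(I,\tau-\delta)\ge\delta N(I)$, which again contradicts (3). ∎

**Proof of Theorem 4.** (i) Fix $y$, and use Lemma A.7 twice with $\kappa=1$. In the first application take
$$
\phi=F(y\mid\cdot),\qquad \hat\phi_t=\hat F(y\mid X_{t-1}),\qquad O_s=D^+_{s,y}\cap\{\phi>s+1/K\}.
$$
Condition (1) holds because $\hat F(y\mid x)<s$ implies $\hat q_s(x)>y$. Condition (2) follows from (A.10). In the second take
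$$
\phi=1-F(y\mid\cdot),\qquad \hat\phi_t=1-\hat F(y\mid X_{t-1}),\qquad O_s=D^-_{1-s,y}\cap\{\phi>s+1/K\}.
$$
Since the fitted curves do not cross, $\hat F(y\mid x)>1-s$ implies $\hat q_{1-s}(x)\le y$. This gives condition (1), and (A.11) gives condition (2). Thus (5) holds.

If $\mathcal X\subset[0,1]$, the fitted values lie in $[0,1]$, because truncation would otherwise reduce (2). By Fubini's theorem,
$$
\int_0^1|\hat q_\tau(x)-q(\tau,x)|\,d\tau=\int_0^1|\hat F(y\mid x)-F(y\mid x)|\,dy.
$$
The second bound follows from the Cauchy–Schwarz inequality and (5).

(ii) We use Assouad's method. Divide $[0,1]$ into $K=\lceil n^{1/3}\rceil$ consecutive intervals $J_1,\dots,J_K$ of equal length. For $\omega\in\{0,1\}^K$, put
$$
g_\omega(x)=\frac14+\frac{j-1+\omega_j}{2K},\qquad x\in J_j.
$$
Start at $X_0=0$. From state $x$, let the next state be uniform on $(1/2,1]$ with probability $g_\omega(x)$, and uniform on $[0,1/2]$ otherwise. Since $g_\omega$ is nondecreasing, (M1) holds. Also $F(1/2\mid x)=1-g_\omega(x)$, and all transition densities lie in $[1/2,3/2]$.

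If two vectors differ only in coordinate $j$, the Kullback–Leibler divergence between the laws of their paths is at most
$$
\left(1+\frac{3n}{2K}\right)\frac{(2K)^{-2}}{3/16}\le4.
$$
The two error probabilities of any test between laws with divergence at most $4$ sum to at least $e^{-4}/2$ (Tsybakov, 2009, Lemma 2.6).

Given an estimator, let $\hat\omega_j$ be the value of $\omega_j$ for which its in-sample squared error on $J_j$ is smaller. If $\hat\omega_j\ne\omega_j$, the triangle inequality shows that the actual error on $J_j$ is at least $N(J_j)/(16K^2)$. The count $N(J_j)$ stochastically dominates a binomial variable with parameters $n-1$ and $1/(2K)$. It therefore exceeds $n/(4K)$ with probability tending to one, uniformly in $j$ and $\omega$. Summing over $j$ and averaging over $\omega$ gives a risk of at least $cK^{-2}$ for large $n$.

(iii) Enlarge the filtration by independent uniform variables $\zeta_t$, and put
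$$
U_t=(1-\zeta_t)F(X_t-\mid X_{t-1})+\zeta_tF(X_t\mid X_{t-1}).
$$
Then (M1), (M2) and (Q2) hold, with $\Lambda=(0,1)$. Inverting (4) gives, for every $y$, every design point $x$ and all $a\le x\le b$,
$$
F(y\mid b)-\Delta(N([x,b]))\le\hat F(y\mid x)\le F(y\mid a)+\Delta(N([a,x])). \tag{A.15}
$$

Put $\ell=z+\log n$ and $e_i=\sup_y|\hat F(y\mid x_i)-F(y\mid x_i)|$, and let $0<\eta\le1$. Using the partial sums that define $V_n$, split the indices into at most $1+V_n/\eta$ consecutive blocks, on each of which $F(\cdot\mid x_i)$ varies by at most $\eta$ in the supremum norm. Suppose that $i$ has at least $C_0^2\ell/\eta^2$ indices of its block on each side, counting itself. Then (A.15) gives $e_i\le2\eta$. Hence
$$
\#\{i:e_i>2\eta\}\le2C_0^2\ell(1+V_n)\eta^{-3}.
$$
For any $\eta_0>0$, it follows that
$$
\sum_ie_i^2=\int_0^{1/2}8\eta\,\#\{i:e_i>2\eta\}\,d\eta\le4n\eta_0^2+\frac{16C_0^2\ell(1+V_n)}{\eta_0}.
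$$
Take $\eta_0=\{\ell(1+V_n)/n\}^{1/3}$. ∎

**Proof of Corollary 1.** Represent $u_t$ as $\xi(U_t)$ with i.i.d. uniform $U_t$, and put $X_t=h(Y_t)$. Then $X_t=h(X_{t-1}u_t)$. By (A1), the map $x\mapsto h(xu)$ is nondecreasing on $(0,\infty)$ for every real $u$, so (M1) holds. Condition (Q2) holds with $q(\tau,x)=\xi(\tau)x$ and $\Lambda=\{\tau:\xi(\tau)\ge0\}$.

Take $w_t=\mathbf 1(Y_t\ge0)$. On this subsample, the values $X_t$ and $Y_t$ have the same ordering. Isotonic regression on the unobserved $X_{t-1}$ therefore has the same fitted values as isotonic regression on $Y_{t-1}$. The claim follows from Theorem 3. ∎
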